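# Risk-sensitive Reinforcement Learning under Unknown Utility Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning under a general utility of the cumulative reward is motivated by clients with different attitudes to risk, yet its regret theory assumes that the learner is given the utility. We remove this assumption. After each of $K$ episodes the learner receives one bit, whose mean is the client's utility for the total reward obtained.

For utilities that are risk averse of order $q$ (increasing for $q=1$, also concave for $q=2$, also prudent for $q=3$), we show that the minimax regret is $K^{(q+1)/(2q+1)}$ up to logarithmic factors. With a simulator of the environment, this rate is attained even if every episode serves a new client with an arbitrary utility of that order. The bound does not depend on the numbers of states $S$ and actions $A$, and it is logarithmic in the horizon $H$ and the Lipschitz constant.

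Without a simulator, and for a common utility, a polynomial-time algorithm has regret
$$\tilde{\mathcal O}\Big(\sqrt{HSAK}+H^2S^2A+\min\big\{K^{\frac{q+1}{2q+1}},\sqrt{H\tau K}\big\}\Big),$$
where $\tau\le\infty$ bounds the total variation of the reward densities. For odd $q$, the first entry of the minimum requires a bounded $q$-th derivative. Thus, under the density assumption of Wu and Xu (2023), $\sqrt K$ regret does not require knowing the utility. Lower bounds match every term that grows polynomially in $K$.

## 1 Introduction

A portfolio manager or a recommendation platform acts for clients who care about the distribution of their total reward. Wu and Xu (2023) model this by a Markov decision process (MDP) whose objective is the expected utility of the cumulative reward. They add the cumulative reward to the state and obtain sample complexity and regret bounds for every increasing Lipschitz utility.

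Their algorithms take the utility as an input. In these applications it is the hardest input to obtain. Markets can be simulated from data, but clients can rarely write down their utility functions. They can say whether they are satisfied with an outcome.

This leads to a difficult exploration problem. The unknown is a whole function, and the learner cannot choose where to query it, because the query is the random total reward of an episode. Knowing that the utility is increasing does not settle which gambles to accept. We ask how much regret this ignorance costs.

**Our Work and Contributions.** We determine the cost up to logarithmic factors. It is governed by the order $q$ of risk aversion and by the regularity of the rewards.

First, with a simulator of the environment, we obtain regret $\tilde{\mathcal O}(K^{(q+1)/(2q+1)})$ against any sequence of clients (Theorem 1). This is $K^{2/3}$ for increasing utilities, $K^{3/5}$ for concave ones and $K^{4/7}$ for prudent ones. No bound on the $q$-th derivative is needed, so kinks and steep regions may move from client to client. We estimate the utility at each point by interpolating from outcomes to its right. Risk aversion makes this estimate optimistic, and a combinatorial lemma shows that stable interpolation nodes exist for most points under every outcome distribution.

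Second, without a simulator, the costs of learning the environment and of learning a common utility add (Theorem 2). The second cost falls to $\tilde{\mathcal O}(\sqrt{H\tau K})$ when the reward densities have total variation at most $\tau$. The algorithm need not know $\tau$. The utility itself cannot be estimated at a parametric rate, so the proof does not use pointwise confidence intervals. It uses a potential argument on a Haar expansion adapted to the past outcomes.

For comparison, take the assumptions and units of Wu and Xu. The utility is $\kappa$-Lipschitz, the reward densities are $\lambda$-Lipschitz and bounded by $\eta$, and $T=HK$. Up to logarithmic factors, the bounds are as follows.

| | Utility | Regret |
|---|---|---|
| Wu and Xu (2023), high probability | known | $\sqrt{H^4S^2AT\kappa(\lambda+\eta)}+\kappa\sqrt{H^3SAT}$ |
| Theorem 2, in expectation | unknown | $\kappa\sqrt{H^2(SA+\lambda+\eta)T}+\kappa H^3S^2A$ |

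They suggested that their extra powers of $H$ and $S$ over the risk-neutral rate are inherent. In the leading term they are not, even when the utility is hidden.

Third, we prove matching lower bounds (Theorem 3 and Corollary 1). The cost of the unknown utility already arises in a known environment with two states and two actions.

**Related Work.** The enlarged state space is studied by Bäuerle and Rieder (2014). Regret bounds for known risk preferences include Fei et al. (2020) and Bastani et al. (2022). For conditional value at risk and optimized certainty equivalents, leading terms of risk-neutral order are known (Wang et al., 2023, 2024; Chen, 2026). Our treatment of the environment follows Azar et al. (2017), with the monotone bonus of Zhang et al. (2021).

Lazzati and Metelli (2025) infer a utility in the model of Wu and Xu from expert demonstrations. Wu et al. (2021) allow changing preferences that are linear and announced in advance. Chatterji et al. (2021) learn from one bit per episode under a parametric logistic model, and Pavlovic et al. (2026) learn additive rewards in a kernel class from comparisons. We know of no earlier regret bound for an unknown nonparametric utility of the cumulative reward.

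The exponent $2/3$ is familiar from posted pricing (Kleinberg and Leighton, 2003). The exponents $(q+1)/(2q+1)$ occur in stochastic bandits under two-sided Hölder smoothness (Rigollet and Zeevi, 2010; Hu et al., 2022), and our lower bound adapts their hypercube method.

Algorithm 1 combines mirror descent over occupancy measures (Zimin and Neu, 2013) with the idea, from bandit convex optimization, of exploiting shape through estimates biased in one direction (Bubeck et al., 2017). The confidence set of Algorithm 2 comes from shape-constrained regression (Dümbgen, 2003; Davies et al., 2009). Eldowa et al. (2024) show that overlap among known outcome distributions on a finite set reduces regret.

Section 2 gives the model and the interpolation tools. Sections 3 and 4 treat learning with and without a simulator, and Section 5 proves the lower bounds.

## 2 Problem Set-up and Preliminary Analysis

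Throughout, $\lesssim$ hides constants that depend only on $q$, and $K\ge2$. The proofs for this section are in Appendix A.

### 2.1 Episodic Markov Decision Process with Unknown Utilities

There are $S$ states, $A$ actions and $H$ steps, and every episode starts from a fixed state. At step $h$ the learner takes action $a_h$ in state $s_h$. It then observes the next state and a reward $r_h\in[0,1]$, drawn jointly from an unknown law $P_h(\cdot\mid s_h,a_h)$. Write $y_h=r_1+\dots+r_{h-1}$ and $Y=y_{H+1}$.

Episode $k$ serves a client with utility $U_k:[0,H]\to[0,1]$. The utilities are fixed in advance and are never revealed. After the episode, whose total reward is $Y_k$, the learner receives a bit $Z_k$ with conditional mean $U_k(Y_k)$. A rating in $[0,1]$ with this mean can be randomized into such a bit. The regret is
$$\mathrm{Regret}(K)=\sup_\pi\sum_{k=1}^K\mathbb E^\pi[U_k(Y)]-\mathbb E\sum_{k=1}^KU_k(Y_k),$$
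where $\pi$ ranges over history-dependent policies.

The case $U_k\equiv U$ is called a *common utility*. It also covers clients drawn independently from a population, with $U$ their average utility.

**Definition 1 (Risk aversion of order $q$).** Fix $\kappa\ge1/H$. The class $\mathcal U_q$ consists of the $\kappa$-Lipschitz functions that are uniform limits of $C^q$ functions $U:[0,H]\to[0,1]$ with
$$(-1)^{j+1}U^{(j)}\ge0,\qquad 1\le j\le q.$$
For $L\ge1$, the subclass $\mathcal U_q^L$ also requires $H^q|U^{(q)}|\le L$ of the approximating functions.

This is the standard hierarchy of risk attitudes (Eeckhoudt and Schlesinger, 2006). The class $\mathcal U_1=\mathcal U_1^{\kappa H}$ contains all nondecreasing $\kappa$-Lipschitz utilities, and $\mathcal U_2$ contains the concave ones.

**Definition 2 (Regularity of the rewards).** Let $\tau$ be the largest total variation of a reward density at step $H$, with densities extended by zero to $\mathbb R$. Put $\tau=\infty$ if some reward at that step has no density.

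Assumption 1 of Wu and Xu (2023) gives $\tau\le\lambda+2\eta$. In all cases $\tau\ge2$.

### 2.2 Discretized Environment

Put
$$G=\lceil\kappa HK^2\rceil,\qquad M=GH,\qquad J=\lceil\log_2(M+1)\rceil.$$
In the *Discretized Environment*, each reward is rounded down to a multiple of $1/G$. Both payoff and feedback are evaluated at the rounded total.

**Proposition 1.** If a learner is fed the rounded rewards, its regret exceeds its regret in the Discretized Environment by at most $2$.

Until Section 5 we work in the Discretized Environment and measure rewards in units of $1/G$. Totals then lie in $\mathcal Y=\{0,\dots,M\}$, and an *interval* is a set of consecutive integers.

The pair $(s_h,y_h)$ is the state of a finite MDP with a terminal payoff. Hence the set $\mathcal P$ of achievable laws of $Y$ is a linear image of the occupancy polytope. Each such law is realized by a randomized Markov policy on the enlarged state. For a common utility, the optimal values $V_h^*(s,y)$ satisfy the Bellman equation and are nondecreasing in $y$ by backward induction.

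### 2.3 One-sided Interpolation

Given an integer $m\ge1$, call an interval $C$ *short* if $\max C\le(1+1/m)\min C$.

**Lemma 1 (Local approximation).**

(a) For every measure $p$ on $\mathcal Y$ of mass at most $1$, there is a partition of $\mathcal Y$ into $\mathcal O(mJ)$ short intervals, each of which is a singleton or has mass at most $1/m$.

(b) For every $U\in\mathcal U_q$ there is a measure $\nu$ on $\mathcal Y$ of mass at most $1$ such that, on each short interval $C$, $U$ is within $m^{1-q}\nu(C)$ of a polynomial of degree less than $q$.

**Definition 3 (Stencil).** Let $p$ be a measure on an interval $C$, and let $y\in C$. A *$\mu$-stencil* for $y$ is either the single block $\{y\}$ with $p(y)\ge\mu$, or a list of intervals $B_1,\dots,B_q\subset C\setminus\{y\}$ such that:

- all blocks lie on the same side of $y$ and have mass at least $\mu$;
- $|x_{i+1}-y|\le\frac12|x_i-y|$ whenever $x_i\in B_i$ and $x_{i+1}\in B_{i+1}$.

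It is a *right stencil* if no block lies to the left of $y$.

Choose one node $x_i$ in each block, and let
$$\mathcal Iu=\sum_iw_iu(x_i)$$
be the value at $y$ of the Lagrange interpolant of $u$. For the block $\{y\}$ this is $u(y)$. Write $\Delta$ for the forward difference, and say that $u:\mathcal Y\to\mathbb R$ has *order $q$* if $(-1)^{q+1}\Delta^qu\ge0$. Members of $\mathcal U_q$ have order $q$, and members of $\mathcal U_q^L$ satisfy $|\Delta^qU|\le LM^{-q}$.

**Lemma 2 (Interpolation).**

(a) We have $|w_i|\le2^{q-1}$, and the sign of $w_i$ does not depend on the choice of nodes.

(b) If $u$ has order $q$, then $u(y)\le\mathcal Iu$ for every right stencil. For even $q$, this holds for every stencil.

(c) If $|\Delta^qu|\le LM^{-q}$, then $|u(y)-\mathcal Iu|\le L(\operatorname{diam}C/M)^q$.

The next lemma makes no assumption on the outcome distribution. This matters because the learner cannot design that distribution freely.

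**Lemma 3 (Few points lack a stencil).** Let $C\subset\mathcal Y$ be an interval.

(a) For any measure $p$ on $C$ and any $\mu>0$, the points with no right $\mu$-stencil have total mass less than $(4J)^q\mu$.

(b) For any sequence in $C$ and any integer $n\ge1$, fewer than $(8J)^{2q-1}n$ terms lack an $n$-stencil with respect to the counting measure of the earlier terms.

## 3 Algorithm Design and Regret Analysis with Simulator

A simulator returns a sample from $P_h(\cdot\mid s,a)$ for any $(h,s,a)$. It gives no information about the clients.

### 3.1 Mirror Descent on the Law of the Total Reward

**Algorithm 1 (Mirror Descent under Unknown Utilities).**

Query the simulator $n_0=S^3A^2H^2(G+1)K^4$ times at each $(h,s,a)$, and form $\mathcal P$ for the empirical Discretized Environment. Put $m=\lceil K^{1/(2q+1)}\rceil$ and $\gamma=(mK)^{-1/2}$. Let $p_1$ maximize entropy over $\mathcal P$. For $k=1,\dots,K$:

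1. Run a policy realizing $p_k$, and observe $(Y_k,Z_k)$.
2. Partition $\mathcal Y$ into cells by applying Lemma 1(a) to $p_k$. For each $y$, choose a right $\mu$-stencil within its cell with $\mu=\mu(y)$ as large as possible.
3. If $\mu(y)<2^q\gamma$, put $\hat\ell_k(y)=0$. Otherwise, regard the nodes $x_i\sim p_k(\cdot\mid B_i)$ as independent, and put
$$\hat\ell_k(y)=(1-Z_k)\sum_i\frac{\mathbf 1\{Y_k\in B_i\}}{p_k(B_i)}\,\mathbb E[w_i\mid x_i=Y_k].$$
4. Let $p_{k+1}$ minimize $\gamma\langle p,\hat\ell_k\rangle+\mathrm{KL}(p\,\|\,p_k)$ over $p\in\mathcal P$.

For fixed $q$ there are polynomially many stencils, and step 4 is a convex program of size polynomial in $S,A,H,K,\kappa$. We have not optimized $n_0$.

### 3.2 Theoretical Analysis

**Theorem 1.** For every environment and all $U_1,\dots,U_K\in\mathcal U_q$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\lesssim J^{q+2}K^{\frac{q+1}{2q+1}}.$$

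The partition in step 2 depends only on the learner's own outcome law. A client's kink may fall in any cell, but a cell with more than one point has small probability. This is why the algorithm never has to locate the kinks.

### 3.3 Proof of Theorem 1

Let $\varepsilon$ be the sum over $(h,s,a)$ of the total variation errors of the empirical model. Then
$$\mathbb E\varepsilon\le SAH\sqrt{S(G+1)/n_0}=K^{-2}.$$
Given the simulator data, the runs in the true and empirical models can be coupled to agree except with probability $K\varepsilon$. Their benchmarks differ by at most $K\varepsilon$. At a cost of $2$ in regret, we may therefore assume that the empirical model is exact, so that $Y_k\sim p_k$.

Write $\ell_k=1-U_k$, and let $\mathbb E_k$ condition on the earlier episodes.

**Lemma 4 (Loss estimates).** We have $\gamma|\hat\ell_k|\le1$ and $\mathbb E_k\hat\ell_k\le\ell_k$ everywhere. Moreover,
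$$\langle p_k,\ell_k-\mathbb E_k\hat\ell_k\rangle\lesssim m^{-q}+\gamma mJ^{q+1},\qquad \mathbb E_k\langle p_k,\hat\ell_k^2\rangle\lesssim mJ^{q+2}.$$

*Proof.* Call $y$ active if $\mu(y)\ge2^q\gamma$. The first two claims are immediate at inactive points. At an active point the blocks are disjoint, so Lemma 2(a) gives
$$|\hat\ell_k(y)|\le\frac{2^{q-1}}{\mu(y)},\qquad \mathbb E_k\hat\ell_k(y)^2\le\frac{q4^{q-1}}{\mu(y)}.\tag{1}$$
The weights sum to one. Hence, averaging over the random nodes,
$$\mathbb E_k\hat\ell_k(y)=1-\mathbb E[\mathcal IU_k]\le\ell_k(y)$$
by Lemma 2(b).

Summing Lemma 3(a) over the cells gives, for every $t>0$,
$$p_k\{y:\mu(y)<t\}\lesssim mJ^{q+1}t.\tag{2}$$
So inactive points contribute $\lesssim\gamma mJ^{q+1}$ to the bias.

An active singleton cell has no bias. In any other cell $C$, interpolation reproduces polynomials of degree less than $q$ and has bounded weights. By Lemma 1(b), applied to $U_k$, the bias at an active point is $\lesssim m^{1-q}\nu(C)$. Since $p_k(C)\le1/m$, these cells contribute $\lesssim m^{-q}$ in total.

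Finally, split the active points according to $\mu(y)\in[t,2t)$, for dyadic $t$. By (1) and (2), each range contributes $\lesssim mJ^{q+1}$ to the second moment. There are $\mathcal O(J)$ ranges. ∎

When $\gamma|\hat\ell_k|\le1$, entropic mirror descent satisfies, for every $p^*\in\mathcal P$,
$$\sum_k\langle p_k-p^*,\hat\ell_k\rangle\le\frac{\log(M+1)}\gamma+\gamma\sum_k\langle p_k,\hat\ell_k^2\rangle.$$
This standard bound follows from $e^{-x}\le1-x+x^2$ on $[-1,1]$ and the Pythagorean inequality for relative entropy (Lattimore and Szepesvári, 2020, Chapter 28).

Take $p^*$ optimal for $\sum_kU_k$ and take expectations. Since $\mathbb E_k\hat\ell_k\le\ell_k$, only the bias under $p_k$ has to be paid. Lemma 4 gives
$$\mathrm{Regret}(K)\lesssim J/\gamma+\gamma KmJ^{q+2}+Km^{-q}.$$
Substituting $m$ and $\gamma$ proves the theorem. ∎

## 4 Algorithm Design and Regret Analysis without Simulator

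Now the learner sees only its own episodes, and the clients have a common unknown utility $U$. For even $q$, assume $U\in\mathcal U_q$ and put $L=1$. For odd $q$, assume $U\in\mathcal U_q^L$. When $q=1$, this is just the Lipschitz assumption, with $L=\kappa H$.

### 4.1 Value Iteration with a Confidence Set for the Utility

Let $\iota=c_0\log(SAHMK)$, where $c_0$ is a sufficiently large absolute constant. Let $\mathcal V$ be the set of nondecreasing functions $u:\mathcal Y\to[0,1]$ of order $q$. For odd $q$, also require $|\Delta^qu|\le LM^{-q}$.

Write $n_k(I)=\#\{i<k:Y_i\in I\}$, and define
$$\mathcal C_k=\Big\{u\in\mathcal V:\ \Big|\sum_{i<k:\,Y_i\in I}\big(Z_i-u(Y_i)\big)\Big|\le\sqrt{\iota\,n_k(I)}\ \text{ for every interval }I\Big\}.$$

For a triple $(h,s,a)$ visited $N$ times before the current episode, let $\hat P$ be the empirical law of $(s',r)$, chosen arbitrarily if $N=0$. Put $\rho=\sqrt{\iota/\max(N,1)}$. For a function $g(s',r)$, write $\hat Pg$ and $\hat\sigma(g)$ for its mean and standard deviation under $\hat P$. Write $Pg$ and $\sigma(g)$ for those under the true law.

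**Algorithm 2 (Optimistic Value Iteration under an Unknown Utility).** In episode $k$:

1. Set
$$\bar Q_H(s,y,a)=\min\Big\{1,\ \max_{u\in\mathcal C_k}\mathbb E_{\hat P}[u(y+r)]+\rho\Big\}.$$
If $\mathcal C_k$ is empty, set $\bar Q_H=1$.
2. For $h=H-1,\dots,1$, let $\bar V_{h+1}=\max_a\bar Q_{h+1}$ and $\bar g(s',r)=\bar V_{h+1}(s',y+r)$. Set
$$\bar Q_h(s,y,a)=\min\big\{1,\ \hat P\bar g+\rho\max(\hat\sigma(\bar g),\rho)\big\}.$$
3. Run the greedy policy $\pi_k$ for $\bar Q$, and record the trajectory and $Z_k$.

Step 1 consists of linear programs, so the running time is polynomial in $S,A,H,K,\kappa$. The maximum over utilities is taken *after* averaging over the last reward. This lets estimation errors at different totals cancel.

### 4.2 Theoretical Analysis

**Theorem 2.** For every environment, Algorithm 2 satisfies
$$\mathrm{Regret}(K)\lesssim\iota\sqrt{HSAK}+\iota^2H^2S^2A+\iota^{q+1}\min\Big\{L^{\frac1{2q+1}}K^{\frac{q+1}{2q+1}},\ \sqrt{H\tau K}\Big\}.$$

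In particular, $q=1$ gives regret $\tilde{\mathcal O}(\sqrt{H(SA+\tau)K}+H^2S^2A)$ for every nondecreasing Lipschitz utility with values in $[0,1]$. The table in the introduction follows by dividing a utility with $U(0)=0$ by $\kappa H$.

### 4.3 Proof of Theorem 2

Let $f_k$ be the conditional law of $Y_k$ given everything up to and including the last action of episode $k$. It is a translate of a last-step reward law. Put $F_k=\sum_{i\le k}f_i$.

Let $\mathcal E_k$ be the event that the following hold at the start of episode $k$, for all triples, cumulative rewards $y$, next states $s'$ and intervals $I$.

- **(E1)** For $g^*(s',r)=V_{h+1}^*(s',y+r)$, we have $|(\hat P-P)g^*|\le\rho\max(\hat\sigma(g^*),\rho)$ and $\hat\sigma(g^*)\le2\sigma(g^*)+\rho$.
- **(E2)** For $E=\{s'\}\times I$, we have $|\hat P(E)-P(E)|\le\rho\sqrt{P(E)}+\rho^2$. Also $|\hat P(r\in I)-P(r\in I)|\le\rho$.
- **(E3)** $U\in\mathcal C_k$.
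- **(E4)** $|n_k(I)-F_{k-1}(I)|\le\sqrt{\iota F_{k-1}(I)}+\iota$.

The first part of (E1) is the empirical Bernstein inequality (Audibert et al., 2009). The second is Bernstein's inequality for $(g^*-Pg^*)^2$. Statement (E2) follows from the inequalities of Bernstein and Hoeffding. Statement (E3) follows from Azuma's inequality along the successive visits to $I$, and (E4) from Freedman's inequality.

Take a union bound over the indices, the sample counts and, for (E4), the integer part of $F_{k-1}(I)$. Then all the $\mathcal E_k$ hold with probability at least $1-1/K$.

Define
$$W_k=\max_{u\in\mathcal C_k}\langle f_k,u-U\rangle$$
on $\mathcal E_k$, and $W_k=0$ otherwise. We first separate this quantity from the cost of learning the environment, and then bound it in two ways.

**Lemma 5 (Regret decomposition).**
$$\mathrm{Regret}(K)\lesssim\iota\sqrt{HSAK}+\iota^2H^2S^2A+\mathbb E\sum_kW_k.$$

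*Proof.* The map $g\mapsto\hat Pg+\rho\max(\hat\sigma(g),\rho)$ is monotone on $[0,1]$-valued functions. Indeed, where $\hat\sigma(g)>\rho$, its derivative in the coordinate $g(x)$ is
$$\hat P(x)\Big(1+\rho\,\frac{g(x)-\hat Pg}{\hat\sigma(g)}\Big)\ge0,$$
and elsewhere the map equals $\hat Pg+\rho^2$. By induction, every $\bar V_h$ is nondecreasing in $y$.

Work on $\mathcal E_k$. The upper level sets of any $u\in\mathcal V$ are intervals, so (E2) shows that the empirical and true means of $u(y+r)$ differ by at most $\rho$. With (E3), this gives $\bar V_H\ge V_H^*$. Monotonicity and (E1) then give $\bar V_h\ge V_h^*$ for all $h$.

Put $d_h=(\bar V_h-V_h^{\pi_k})(s_h,y_h)$. The same comparison of means gives $d_H\le2\rho+W_k$.

For $h<H$, let $g=\bar g-g^*\in[0,1]$ at the visited triple and cumulative reward. Write $\{g>t\}$ as a disjoint union of $b_t$ sets $\{s'\}\times I$ with $I$ maximal. Since $\bar g$ and $g^*$ are nondecreasing in $r$,
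$$\int_0^1b_t\,dt=\sum_{s'}\Big(g(s',0)+\sum_r(\Delta g(s',r))_+\Big)\le\sum_{s'}\bar g(s',G)\le S.$$
Apply (E2) to these sets, integrate over $t$, and use the Cauchy–Schwarz inequality twice. This gives
$$(\hat P-P)g\le\rho\sqrt{S\,Pg}+S\rho^2.$$
In particular, $\hat\sigma(g)\le\sqrt{\hat Pg}\le\sqrt{Pg}+\rho\sqrt S$. Using $\hat\sigma(\bar g)\le\hat\sigma(g^*)+\hat\sigma(g)$ and (E1), we obtain
$$\begin{aligned}\bar Q_h-P\bar g&\le4\rho\,\sigma(g^*)+2\rho\sqrt{S\,Pg}+6S\rho^2\\&\le Pg/H+4\rho\,\sigma(g^*)+7HS\rho^2.\end{aligned}$$
Since $V^*\ge V^{\pi_k}$, the conditional mean of $d_{h+1}$ is at least $Pg$. Hence
$$d_h\le(1+1/H)\,\mathbb E[d_{h+1}\mid\text{past}]+4\rho\,\sigma(g^*)+7HS\rho^2.\tag{3}$$

The process $X_h=1-V_h^*(s_h,y_h)$ is a submartingale with values in $[0,1]$. Therefore $\sigma(g^*)^2\le\mathbb E[X_{h+1}^2\mid\text{past}]-X_h^2$, and the expected sum of these variances in an episode is at most $1$. Summing over the visits to each triple also gives $\sum_{k,h}\rho^2\lesssim\iota^2HSA$.

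The regret of episode $k$ is at most $d_1$ on $\mathcal E_k$. Unroll (3), sum over $k$, and apply the Cauchy–Schwarz inequality. The events $\mathcal E_k^c$ contribute at most $1$. ∎

**Lemma 6 (Bound from risk aversion).**
$$\mathbb E\sum_kW_k\lesssim\iota^{q+1}L^{\frac1{2q+1}}K^{\frac{q+1}{2q+1}}.$$

*Proof.* Let $\omega_k=\max_{u\in\mathcal C_k}(u-U)(Y_k)$ on $\mathcal E_k$, and $\omega_k=0$ otherwise. Then $\omega_k\in[0,1]$ and $\mathbb EW_k\le\mathbb E\omega_k$.

Put $m=\lceil(L^2K)^{1/(2q+1)}\rceil$. We use a partition of $\mathcal Y$ that appears only in the analysis. For even $q$, apply Lemma 1(a) to the measure $\nu$ of $U$. For odd $q$, take at most $m+1$ intervals of diameter at most $M/m$.

For every $u\in\mathcal V$ and every stencil for $y$ inside a cell,
$$(u-U)(y)\le\sum_iw_i(u-U)(x_i)+\mathcal O(Lm^{-q}).\tag{4}$$
For even $q$, this follows from Lemma 2(b) for $u$, and Lemmas 1(b) and 2(a) for $U$. For odd $q$, it follows from Lemma 2(c) for both.

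Suppose that $\mathcal E_k$ holds and that $Y_k$ has an $n$-stencil in its cell with respect to the earlier outcomes. Let $u\in\mathcal C_k$. Since $U\in\mathcal C_k$ too, the average of $u-U$ over the earlier outcomes in each block has absolute value at most $2\sqrt{\iota/n}$.

The signs of the weights do not depend on the nodes. We can therefore choose the nodes so that $\operatorname{sign}(w_i)(u-U)(x_i)\le2\sqrt{\iota/n}$ for all $i$. Then (4) gives
$$\omega_k\lesssim Lm^{-q}+\sqrt{\iota/n}.$$

Let $\Gamma\lesssim mJ^{2q}$ be $(8J)^{2q-1}$ times the number of cells. By Lemma 3(b), fewer than $\Gamma n$ episodes lack an $n$-stencil. So the $t$-th largest $\omega_k$ is $\lesssim Lm^{-q}+\sqrt{\iota\Gamma/t}$. To see this, take $n=\lfloor t/\Gamma\rfloor$ if $t\ge\Gamma$, and use $\omega_k\le1$ otherwise. Summing over $t$ gives
$$\sum_k\omega_k\lesssim KLm^{-q}+\sqrt{\iota\Gamma K},$$
and the choice of $m$ completes the proof. ∎

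**Lemma 7 (Bound from regular rewards).** Almost surely, $\sum_kW_k\lesssim J\sqrt{\iota H\tau K}$.

*Proof.* Fix $k$ for which $\mathcal E_k$ holds. Let $u$ attain $W_k$, and put $g=u-U$. Extend $g$ and all measures by zero to $\{0,\dots,2^J-1\}$. For an interval $I$, let $g_I$ be the average of $g$ on $I$ under $F_k$, with $g_I=0$ if $F_k(I)=0$.

*Step 1: all these averages are small.* We claim that
$$|g_I|\le10\sqrt{\iota/F_k(I)}.\tag{5}$$
This is trivial if $F_k(I)<\iota$. Otherwise, (E4) and $F_k=F_{k-1}+f_k$ give
$$|n_k(I')-F_k(I')|\le3\sqrt{\iota F_k(I)}\qquad\text{for every interval }I'\subset I.$$
Both $u$ and $U$ are monotone with values in $[0,1]$. Integrating over their level sets gives
$$\Big|\sum_{y\in I}g(y)\big(n_k(y)-F_k(y)\big)\Big|\le6\sqrt{\iota F_k(I)}.$$
Since $u,U\in\mathcal C_k$, we also have
$$\Big|\sum_{y\in I}g(y)n_k(y)\Big|\le2\sqrt{\iota n_k(I)}\le4\sqrt{\iota F_k(I)}.$$
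Adding the two bounds proves (5).

*Step 2: an adapted Haar expansion.* For a dyadic interval $I$ with halves $I_-$ and $I_+$, put
$$t_k(I)=f_k(I_-)g_{I_-}+f_k(I_+)g_{I_+}-f_k(I)g_I.$$
Telescoping from the root to the singletons gives
$$W_k=g_{\mathrm{root}}+\sum_It_k(I).\tag{6}$$
Set $t_k(I)=0$ when $\mathcal E_k$ fails.

*Step 3: an interval costs only as much as its imbalance.* Put
$$\delta_k=|f_k(I_+)-f_k(I_-)|,\qquad D=D(I)=\sum_{k=1}^K\delta_k.$$
We claim that
$$\sum_k|t_k(I)|\lesssim\sqrt{\iota D}.\tag{7}$$

First consider the episodes with $F_k(I)\le2D$, which form an initial segment. For each $I'\in\{I,I_-,I_+\}$, the sum of $f_k(I')/\sqrt{F_k(I')}$ over these episodes is at most $2\sqrt{2D}$, with $0/0$ read as $0$. By (5), they contribute $\lesssim\sqrt{\iota D}$.

In the remaining episodes, $\alpha=F_k(I_+)/F_k(I)$ satisfies
$$\Big|\alpha-\frac12\Big|\le\frac D{2F_k(I)}\le\frac14.$$
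Since $g_I=\alpha g_{I_+}+(1-\alpha)g_{I_-}$,
$$t_k(I)=\big(f_k(I_+)-\alpha f_k(I)\big)\big(g_{I_+}-g_{I_-}\big).$$
Each half has $F_k$-mass at least $F_k(I)/4$, so (5) gives
$$|t_k(I)|\lesssim\Big(\delta_k+\frac{Df_k(I)}{F_k(I)}\Big)\sqrt{\frac\iota{F_k(I)}}.$$
These terms vanish if $D=0$. Otherwise, over the episodes with $F_k(I)>2D$,
$$\sum\frac{\delta_k}{F_k(I)^{1/2}}\le\frac D{\sqrt{2D}},\qquad\sum\frac{f_k(I)}{F_k(I)^{3/2}}\le\frac3{\sqrt{2D}}.$$
For the second sum, bound its first term by $(2D)^{-1/2}$ and the rest by an integral. This proves (7).

*Step 4: summing over scales.* Rounding a density of total variation at most $\tau$ gives
$$\sum_{y\in\mathbb Z}|f_k(y+1)-f_k(y)|\le\tau/G.$$
At depth $j$ there are $2^j$ dyadic intervals, and their halves have $2^{J-j-1}\le2^{-j}M$ points. The imbalance $\delta_k$ of an interval is at most this number times the variation of $f_k$ within it. Thus $\sum_{I\text{ at depth }j}D(I)\le2^{-j}H\tau K$, and by the Cauchy–Schwarz inequality,
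$$\sum_{I\text{ at depth }j}\sqrt{D(I)}\le\sqrt{H\tau K}.$$
There are $J$ depths. By (5), the root terms in (6) sum to $\mathcal O(\sqrt{\iota K})$. Combining this with (7) proves the lemma. ∎

Since $J\lesssim\iota$, Lemmas 5, 6 and 7 prove Theorem 2. ∎

## 5 Regret Lower Bound

We return to the original units of reward.

**Theorem 3.** Let $H\ge2$, $\tau\in[96,\infty]$ and $K\ge(2H)^{2q+1}$. There is an environment with $S=A=2$, all of whose reward densities have total variation at most $\tau$, with the following property. Every learner, even one that knows the environment, has
$$\mathrm{Regret}(K)\gtrsim\min\Big\{K^{\frac{q+1}{2q+1}},\ \sqrt{H\tau K}\Big\}$$
for some smooth, strictly increasing common utility in $\mathcal U_q^1$ with $\kappa=1/H$.

An exponential utility can be indifferent between a gamble and a safe action at every wealth level. We perturb it so that the better action has to be learned separately at many wealth levels.

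*Proof.* Let $n$ be the largest even integer not exceeding $\min\{\tau/48,K^{1/(2q+1)}/H\}$. Put $m=nH$ and $b=1/(3n)$. Then
$$\tfrac1{96}\min\{H\tau,K^{1/(2q+1)}\}\le m\le K^{1/(2q+1)}.\tag{8}$$

*The environment.* Actions have no effect during the first $H-1$ steps. The initial state pays a uniform reward on $[1/2,1]$. The other state is absorbing and pays a uniform reward on $[0,1/2]$. Choose the transition probabilities so that the number $N$ of these steps spent in the initial state is uniform on $\{1,\dots,H-1\}$. Then
$$y_H=\tfrac12(N+v_1+\dots+v_{H-1}),$$
with independent uniform variables $v_h$ on $[0,1]$.

Since $N+v_1$ is uniform on $[1,H]$, the density of $y_H$ is at most $2/(H-1)$. Since $1/2$ is a multiple of $b$, the fractional part of $y_H/b$ is uniform.

At step $H$, the safe action pays $1/3+\zeta$ and the gamble pays $2B/3+\zeta$. Here $\zeta$ is uniform on $[0,b/8]$, and $B$ is an independent Bernoulli variable with mean
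$$\theta=\big(1+e^{-1/(3H)}\big)^{-1}\in[1/2,2/3].$$
Both densities have total variation $16/b=48n\le\tau$. The earlier densities have total variation $4$.

*The utilities.* Let $U_0(y)=\frac34-\frac12e^{-y/H}$. Since $1-\theta+\theta e^{-2/(3H)}=e^{-1/(3H)}$, this utility is indifferent between the two actions at every wealth.

Divide $[0,H)$ into cells of length $b$. Exactly $m$ of them lie in $\bigcup_{i=0}^{H-1}[i+\frac13,i+\frac23)$. Call these *marked*, and denote their left endpoints by $z_1,\dots,z_m$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/8,7/8]$. For $\xi\in\{\pm1\}^m$, put
$$U_\xi(y)=U_0(y)+\epsilon\sum_{j=1}^m\xi_j\,\phi\Big(\frac{y-z_j}b\Big),\qquad\epsilon=c_q\sqrt{m/K}.$$

By (8), $\epsilon\le c_qm^{-q}$. For $1\le i\le q$, we have $(-1)^{i+1}H^iU_0^{(i)}\in[1/(2e),1/2]$. The perturbation changes this quantity by at most $\epsilon(3m)^i\|\phi^{(i)}\|_\infty$. Choose $c_q\le1/22$ small enough that this is at most $1/6$. Every $U_\xi$ then has the required shape and takes values in $[1/6,2/3]$.

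*Information about one sign.* Under any policy, $Y$ can fall in a given marked cell only if $y_H$ lies in one of three intervals of length at most $2b$. This has probability at most $12b/(H-1)\le8/m$.

Flipping $\xi_j$ changes the feedback only in cell $j$, where the relative entropy between the two Bernoulli laws is at most $(2\epsilon)^2/(5/36)\le29\epsilon^2$. By the chain rule, the relative entropy between the two laws of the whole interaction is at most $232K\epsilon^2/m\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

*Cost of a wrong sign.* With probability $5/8$, the fractional part of $y_H/b$ lies in $[1/8,3/4]$. In that case, adding $\zeta$ moves none of the points $y_H$, $y_H+1/3$, $y_H+2/3$ out of its cell. Exactly one of these three cells is marked, say cell $j$, and the bump equals $1$ wherever the total can land in it.

The advantage of the safe action is then $\epsilon\xi_j$ times one of $1$, $-\theta$ and $-(1-\theta)$. So flipping $\xi_j$ reverses the better action, and the worse action loses at least $\epsilon/3$.

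Let $\xi$ be uniform. In each episode, $y_H$ is independent of $\xi$ and of the earlier episodes. Given such a value of $y_H$, the total variation bound shows that the learner chooses the worse action with probability at least $1/4$. The regret averaged over $\xi$ is therefore at least
$$K\cdot\frac58\cdot\frac14\cdot\frac\epsilon3\gtrsim\sqrt{mK}.$$
Together with (8), this proves the theorem. ∎

Taking $\tau=\infty$ shows that Theorem 1 is optimal up to logarithmic factors. In particular, arbitrary clients are no harder than identical ones in the worst case.

For Theorem 2 we also use Theorem 9 of Domingues et al. (2021). Suppose that, for some integer $d$,
$$A\ge2,\qquad S=3+\frac{A^d-1}{A-1}\ge6,\qquad H\ge3d.\tag{9}$$
Then, for $K\ge HSA$, every algorithm has risk-neutral regret $\Omega(\sqrt{H^3SAK})$ on some MDP with deterministic rewards in $[0,1]$.

**Corollary 1.** Assume (9), $\tau\ge96$ and $K\ge\max\{H^3S^3A,(2H)^{2q+1}\}$. Consider common utilities in $\mathcal U_q^1$ with $\kappa=1/H$, and environments with regularity at most $\tau$. Without a simulator, the minimax regret is
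$$\tilde\Theta\Big(\sqrt{HSAK}+\min\big\{K^{\frac{q+1}{2q+1}},\sqrt{H\tau K}\big\}\Big).$$
For even $q$, the same holds over $\mathcal U_q$.

*Proof.* The upper bound is Theorem 2, since $H^2S^2A\le\sqrt{HSAK}$. Theorem 3, with redundant states and actions added, gives the second term of the lower bound.

For the first term, take $U(y)=y/H$. In the instances of Domingues et al., replace each reward $r$ by $(r+v)/2$, with $v$ uniform on $[0,1]$. The densities have total variation $4$. The learner could generate both the noise and the feedback bit itself, so they carry no information. The regret is the risk-neutral regret divided by $2H$. ∎

## 6 Conclusion

One bit of feedback per episode can replace knowledge of the utility. The cost is $K^{(q+1)/(2q+1)}$ for risk aversion of order $q$, and it falls to $\sqrt K$ when the rewards have regular densities. For a common utility, this cost adds to the cost of learning the environment.

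Three questions remain. Without a simulator, we do not handle arbitrary sequences of clients. For odd $q$ and irregular rewards, we also need a bound on the $q$-th derivative, which Theorem 1 avoids. Finally, we do not know whether the term $H^2S^2A$ can be removed when the utility is unknown.

## References

- Audibert, J.-Y., Munos, R., and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*.
- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Bastani, O., Ma, Y. J., Shen, E., and Xu, W. (2022). Regret bounds for risk-sensitive reinforcement learning. *NeurIPS*.
- Bäuerle, N., and Rieder, U. (2014). More risk-sensitive Markov decision processes. *Mathematics of Operations Research*.
- Bubeck, S., Lee, Y. T., and Eldan, R. (2017). Kernel-based methods for bandit convex optimization. *STOC*.
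- Chatterji, N., Pacchiano, A., Bartlett, P., and Jordan, M. (2021). On the theory of reinforcement learning with once-per-episode feedback. *NeurIPS*.
- Chen, Y. (2026). Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960.
- Davies, P. L., Kovac, A., and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Annals of Statistics*.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli*.
- Eeckhoudt, L., and Schlesinger, H. (2006). Putting risk in its proper place. *American Economic Review*.
- Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., and Restelli, M. (2024). Information capacity regret bounds for bandits with mediator feedback. *JMLR*.
- Fei, Y., Yang, Z., Chen, Y., Wang, Z., and Xie, Q. (2020). Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. *NeurIPS*.
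- Hu, Y., Kallus, N., and Mao, X. (2022). Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Operations Research*.
- Kleinberg, R., and Leighton, T. (2003). The value of knowing a demand curve. *FOCS*.
- Lattimore, T., and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lazzati, F., and Metelli, A. M. (2025). Learning utilities from demonstrations in Markov decision processes. *ICML*.
- Pavlovic, N., Vakili, S., and Zhao, Q. (2026). Learning kernel-based MDPs from episodic preferential feedback. arXiv:2605.23650.
- Rigollet, P., and Zeevi, A. (2010). Nonparametric bandits with covariates. *COLT*.
- Wang, K., Kallus, N., and Sun, W. (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*.
- Wang, K., Liang, D., Kallus, N., and Sun, W. (2024). A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. arXiv:2403.06323.
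- Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Mathematical Journal*.
- Wu, J., Braverman, V., and Yang, L. F. (2021). Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*.
- Wu, Z., and Xu, R. (2023). Risk-sensitive Markov decision process and learning under general utility functions. arXiv:2311.13589.
- Zhang, Z., Ji, X., and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
- Zimin, A., and Neu, G. (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*.

## Appendix A. Proofs for Section 2

### A.1 Proof of Proposition 1

Rounding changes $U_k(Y)$ by at most $\kappa H/G\le K^{-2}$. The learner's observations in the two interactions can therefore be coupled to agree except with probability $1/K$. Its expected total payoffs differ by at most $1+1/K$.

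A randomized policy in the Discretized Environment can imitate any original policy, by drawing the discarded part of each reward from its conditional law. So the benchmark falls by at most $1/K$. The total is $1+2/K\le2$. ∎

### A.2 Proof of Lemma 1

(a) Cut $\mathcal Y$ at the powers of $1+1/m$. Make singletons of $0$ and of the points where the cumulative mass first reaches each multiple of $1/m$. The resulting $\mathcal O(mJ)$ intervals have the required properties.

(b) We use the representation of multiply monotone functions (Williamson, 1956). First let $U$ be $C^q$, viewed as a function on $[0,M]$. Taylor's formula at $M$ gives
$$U(y)=\sum_{j<q}\frac{U^{(j)}(M)}{j!}(y-M)^j-\int_y^M\Big(1-\frac yt\Big)^{q-1}\tilde\nu(dt),\qquad\tilde\nu(dt)=\frac{t^{q-1}|U^{(q)}(t)|}{(q-1)!}\,dt.$$
The terms with $j\ge1$ are nonpositive. Taking $y=0$ shows that $\tilde\nu$ has mass at most $U(M)-U(0)\le1$. Put $\nu(x)=\tilde\nu([x,x+1))$.

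Let $y$ range over a short interval $C$. The part of the integral with $t\ge\max C$ is a polynomial in $y$ of degree less than $q$. In the remaining part, $0\le1-y/t\le1/m$, so that part is at most $m^{1-q}\nu(C)$. The conclusion passes to uniform limits because the measures on $\mathcal Y$ of mass at most $1$ form a compact set. ∎

### A.3 Proof of Lemma 2

The block $\{y\}$ is trivial. Otherwise, put $e_i=|x_i-y|$. Then
$$w_i=\prod_{j\ne i}\frac{e_j}{e_j-e_i}.$$
Each factor has absolute value at most $2$, and it is negative exactly when $j>i$. This proves (a).

Newton's remainder formula reads
$$u(y)-\mathcal Iu=u[x_1,\dots,x_q,y]\prod_{i=1}^q(y-x_i).\tag{10}$$
A divided difference on $q+1$ distinct integers is a convex combination of values of $\Delta^qu/q!$. This follows by induction on the span of the nodes: if $z_0<\dots<z_q$ omit an integer $z\in(z_0,z_q)$, then
$$(z_q-z_0)\,u[z_0,\dots,z_q]=(z-z_0)\,u[z_0,\dots,z_{q-1},z]+(z_q-z)\,u[z,z_1,\dots,z_q].$$
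Part (c) now follows from (10).

For (b), the divided difference in (10) is zero or has sign $(-1)^{q+1}$. The product has sign $(-1)^q$ if all nodes lie to the right of $y$. It also has that sign if $q$ is even and all nodes lie to the left. ∎

### A.4 Proof of Lemma 3

A *shell* of a point $b$ is a set $\{x:2^j\le b-x<2^{j+1}\}$ or $\{x:2^j\le x-b<2^{j+1}\}$, with $0\le j<J$. The shells cover $\mathcal Y\setminus\{b\}$, and each has diameter less than its distance from $b$. Consequently:

(∗) If $y$ and $x'$ lie in one shell of $b$, with $x'$ between $y$ and $b$, and $x$ lies at or beyond $b$, then $|x'-y|\le\frac12|x-y|$.

(a) Suppose that the points with no right $\mu$-stencil have mass at least $(4J)^q\mu$, and restrict $p$ to them. Every atom now has mass less than $\mu$.

Start with $C_1=C$. For $i\le q$, suppose that $p(C_i)\ge(4J)^{q-i+1}\mu$. Let $b$ be a median of $p$ on $C_i$, and put $B_i=C_i\cap[b,\infty)$. Then $p(B_i)\ge\mu$. Since $p(b)<\mu\le p(C_i)/4$, the mass strictly to the left of $b$ is at least $p(C_i)/4$. So some left shell of $b$ meets $C_i$ in an interval $C_{i+1}$ of mass at least $p(C_i)/(4J)$.

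Choose a point $y\in C_{q+1}$ of positive mass. By (∗), the blocks $B_1,\dots,B_q$ form a right $\mu$-stencil for $y$. This is a contradiction.

(b) Suppose that at least $(8J)^{2q-1}n$ terms lack an $n$-stencil, and discard all other terms. No value now occurs more than $n$ times.

Start with $C_1=C$. At stage $i\le2q-1$, we have an interval $C_i$ and a subsequence of $N_i\ge(8J)^{2q-i}n$ terms in it. Let $b$ be a median of the first $2n$ of these terms. Delete those $2n$ terms and all terms equal to $b$. At least $N_i-3n\ge N_i/4$ terms remain, so one of the $2J$ shells of $b$ contains at least $N_i/(8J)$ of them. Keep those terms, and let $C_{i+1}$ be the intersection of that shell with $C_i$.

Let $B_i$ be $C_i\cap[b,\infty)$ if the shell is to the left of $b$, and $C_i\cap(-\infty,b]$ otherwise. It contains at least $n$ terms that precede every kept term.

After $2q-1$ stages, some term $y$ remains. At least $q$ of the blocks lie on the same side of it. By (∗), they form an $n$-stencil for $y$ with respect to the earlier terms. This is a contradiction. ∎
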